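# Learning Faster Than the Halving Algorithm Yields Circuit Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of $2^k$ efficiently computable concepts can always be learned exactly in time $2^k\mathsf{poly}(k)$, by the halving algorithm. We ask what would follow from a slight improvement. We prove that if every such class has a deterministic learner that makes polynomially many membership and equivalence queries and runs in time $2^k/k^{\omega(1)}$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. The learner's hypotheses may have any form. Earlier derivations of superpolynomial lower bounds from learning needed a running time subexponential in $k$.

For learners that receive a circuit describing the concept class, the theorem also holds separately for formulas and for constant-depth threshold circuits. For general circuits, running time $2^{(1-\epsilon)k}$ suffices with no bound on the number of queries.

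Our proof reduces derandomization to learning while nearly preserving the number of variables. It rests on a hitting set with a deterministic local decoder whose advice is barely longer than a single query.

## 1 Introduction

A learning problem has two trivial solutions. The learner can go through all $2^n$ examples. Or, if the target is described by $k$ bits, it can go through all $2^k$ concepts and predict by majority vote among those consistent with the data. The second method is the halving algorithm [1; 2]. It needs only $k+1$ equivalence queries, but takes time $2^k\mathsf{poly}(k)$.

Two lines of research derive circuit lower bounds from algorithms that beat trivial ones. The first began with Fortnow and Klivans [3], who showed that a deterministic subexponential time exact learner for a circuit class $C$ gives $\mathsf{EXP}^{\mathsf{NP}}\not\subseteq C$. Harkins and Hitchcock [4] removed the oracle. Klivans, Kothari and Oliveira [5] obtained a hard function computable in roughly the running time of the learner. Randomized and quantum learners are treated in [6; 7; 8], and [9] is a recent survey. In this literature, as in [10], a learner is called nontrivial if it beats the enumeration of *examples*.

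Measured against the enumeration of *concepts*, these theorems ask for a great deal. To give a superpolynomial lower bound for an exponential time class, each needs running time $2^{k^\delta}$ for arbitrarily small $\delta$. For instance, [7] assumes time below $2^n$ for circuits of size $n^c$, for every $c$. One cannot expect to make useful predictions that quickly for a class containing exponentially secure pseudorandom functions.

The second line began with Williams [11], who showed that for satisfiability and derandomization any superpolynomial saving over exhaustive search is enough. A learner that must output a consistent concept from the class has to solve a satisfiability problem. A learner with unrestricted hypotheses need not. This leaves a question that we have not found in the literature: *does learning slightly faster than the halving algorithm yield circuit lower bounds?*

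### 1.1 Reducing Circuit Lower Bounds to Beating Enumeration

We show that it does. Call a concept class *explicit* if its concepts are indexed by keys $w\in\{0,1\}^k$, its examples have length polynomial in $k$, and labels are computable from the key and the example in polynomial time. All our learners are deterministic exact learners with membership and equivalence queries.

**Theorem 1.** *Suppose every explicit concept class has a learner that makes $k^{O(1)}$ queries and runs in time $2^k/k^{\omega(1)}$. Then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*

To treat restricted circuits we hand the concept class to the learner. A *presentation* is a circuit $\Phi(x,w)$ with $w\in\{0,1\}^k$, and its concepts are the functions $\Phi(\cdot,w)$. The learner knows $\Phi$ but not $w$. One may think of a known network in which $k$ bits remain to be tuned.

**Theorem 2.** *Let $C$ be $\mathsf{ACC}^0$, $\mathsf{TC}^0$, polynomial-size formulas, or $\mathsf{P/poly}$. Suppose presentations from $C$ can be learned with $k^{O(1)}$ queries in time $2^k/k^{\omega(1)}$. Then $\mathsf{NEXP}\not\subseteq C$.*

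The learner may depend on the size exponent, depth and moduli of the presentations. Its permitted running time is too large to break a pseudorandom function of security $2^{0.99k}$. For $\mathsf{ACC}^0$ the hypothesis is true (Section 6), so the lower bound of Williams [12] can be obtained from a learning algorithm.

With a larger saving in time, the restriction on queries disappears.

**Theorem 3.** *Let $\epsilon>0$.*

1. *If for every $c$ presentations of size $k^c$ can be learned in time $2^{(1-\epsilon)k}$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*
2. *If one algorithm learns presentations of every size $s$ in time $2^{(1-\epsilon)k}s^{O(1)}$, then $\mathsf{NP}\not\subseteq\mathsf{SIZE}(n^c)$ for every $c$.*

Our method also applies to range avoidance, the problem of finding a string outside the range of a given circuit. Korten [13] showed that a polynomial-time algorithm for it yields strong lower bounds. For superpolynomial bounds against $\mathsf{NEXP}$, a barely nontrivial one will do.

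**Corollary 1.** *Fix an integer $e\ge2$. Suppose that for every $c$, range avoidance for size-$k^c$ circuits from $k$ bits to $k^e$ bits is solvable in deterministic time $2^k/k^{\omega(1)}$. Then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*

### 1.2 Our Approach

The proofs in [3; 5] run the learner on a class containing all circuits of some size $n^c$. The key is then much longer than $n$, and a small saving is useless. We instead build a concept class around a single circuit $D$ with $n$ inputs, using keys of little more than $n$ bits.

Suppose $D$ accepts almost all inputs and we want to find one deterministically. Split the input as $(u,w)$. From a function $z$ on $\nu$ bits we define a sparse set $\Gamma(z)$ of values for $u$. If $D(\cdot,w)$ accepts most values but misses $\Gamma(z)$, then $z$ can be decoded from $D(\cdot,w)$ and an advice string $\alpha$. Our concepts are the decoder's outputs, with keys $(w,\alpha)$. The adversarial teacher of [5] turns the learner into an algorithm that finds a $z$ outside this class. We then search only over $u\in\Gamma(z)$, which is fast enough for the framework of [11].

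The difficulty is the length of the key. Concepts are deterministic, so $\alpha$ must include all of the decoder's coins, and one choice of coins must work on all $2^\nu$ examples. Moreover $2^\nu$ must be at least the number of queries. In Theorem 3 this makes $\nu$ almost $n$, and a union bound over the examples would cost more bits than the learner saves. We avoid the union bound with a sampler whose output stays nearly uniform after any shift, even one chosen by an adversary who sees the coins.

Decoding a function from a test that its generator fails to fool goes back to Nisan and Wigderson [14], and economy of advice is central in [15; 16]. Our decoder also borrows Sudan's interpolation method [17], the use of one known value to choose from a list [18], and axis-parallel lines of a low-degree extension [19]. The sampler uses repeated extraction as in [20].

### 1.3 Outline

Section 2 fixes the model and collects the results we use. Section 3 constructs hitting sets from learners. Section 4 proves Theorems 1 and 2 and Corollary 1, and Section 5 proves Theorem 3. Section 6 compares our hypotheses with counting and satisfiability.

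## 2 Preliminaries

We use Angluin's model [2]. A membership query asks for the label of an example. An equivalence query submits a hypothesis and receives either "yes" or an arbitrary counterexample. The learner succeeds when it receives "yes". A hypothesis is any program together with a time limit, and it outputs 0 if the limit is exceeded. Each query is charged its time limit, just as a learner that writes down a circuit pays for its size. A learner for an explicit class receives $1^k$, and a learner for presentations receives $\Phi$.

Time is measured on random access machines. Time $2^k/k^{\omega(1)}$ means $O(2^k/k^j)$ for every $j$. Logarithms are binary, and asymptotic inequalities are asserted for large enough inputs.

### 2.1 Circuit classes

Throughout, $C$ is one of the four classes in Theorem 2. Size counts wires and inputs. A $C$-circuit on $n$ inputs has *level* $c$ if its size is at most $n^c$ and, for the constant-depth classes, its depth and moduli are at most $c$. For a presentation we use $k$ in place of $n$. The hypothesis of Theorem 2 is that each level has a learner.

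Fixing part of the input to the circuit value problem gives the following standard fact.

**Fact 1.** *If $\mathsf P\subseteq C$, there is a constant $c_0$ such that every circuit of size $s\ge2$ has an equivalent $C$-circuit of size at most $s^{c_0}$ (and, where relevant, depth and moduli at most $c_0$).*

### 2.2 Lower bounds from derandomization

Let $\mathrm{rej}(D)$ be the fraction of inputs on which $D$ outputs 0. In the problem GapUNSAT we are given a circuit $D$ on $n$ inputs. We must accept if $D$ is unsatisfiable and reject if $\mathrm{rej}(D)\le1/n^2$. A nondeterministic algorithm must have an accepting path in the first case and none in the second.

**Theorem 4.** ([11; 21]) *If for all $c$ and $j$, GapUNSAT for $C$-circuits of level $c$ is solvable in nondeterministic time $O(2^n/n^j)$, then $\mathsf{NEXP}\not\subseteq C$.*

*Proof:* We recall the argument in order to confirm these parameters. Suppose $\mathsf{NEXP}\subseteq C$. By the nondeterministic time hierarchy, take $L\in\mathsf{NTIME}(2^N)\setminus\mathsf{NTIME}(2^N/N)$. By [21], $L$ has a PCP verifier, constructible in polynomial time, with $n=N+O(\log N)$ coins, perfect completeness and soundness error $N^{-10}$. Its query addresses are projections of the coins, and its decision is a 3CNF.

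By the easy witness lemma [22; 11] and Fact 1, each input in $L$ has a valid proof computed by a $C$-circuit of fixed level. Guess such a circuit, substitute it into the verifier, and negate the output. The resulting $C$-circuit $D$ has fixed level. It is unsatisfiable for a correct guess, while for inputs outside $L$ every guess gives $\mathrm{rej}(D)\le N^{-10}\le n^{-2}$. Nondeterministic Turing machines simulate random access with polylogarithmic overhead [23]. So a large $j$ puts $L$ in $\mathsf{NTIME}(2^N/N)$, a contradiction. $\square$

**Theorem 5.** ([24]) *Suppose that for some $\delta>0$, a nondeterministic algorithm running in time $O(2^{(1-\delta)n})$ on $n$-input circuits of size $2^{\delta n}$ accepts the unsatisfiable ones and rejects those satisfied by at least a quarter of their inputs. Then $\mathsf{NP}\not\subseteq\mathsf{SIZE}(n^c)$ for every $c$.*

### 2.3 Extractors and polynomials

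Closeness of distributions refers to statistical distance.

**Theorem 6.** ([25]) *For all integers $R\ge2\beta>0$ and all $\eta>0$ there is a polynomial-time map $\mathrm{Ext}(r,y)\in\{0,1\}^\beta$, with $|r|=R$ and $|y|=O(\log(R/\eta))$, whose output is $\eta$-close to uniform whenever $r$ has min-entropy at least $2\beta$ and $y$ is uniform and independent of $r$.*

**Fact 2.** *Over $\mathbb F_q$, the following tasks take deterministic time $\mathsf{poly}(q)$.*

1. *([26]) Given a nonzero $Q(X,Y)$ of degree at most $q$ in each variable, find all polynomials $\varphi$ with $Q(X,\varphi(X))=0$.*
2. *(Berlekamp–Welch) Recover a univariate polynomial of degree below $(q-1)/2$ from its values on $\mathbb F_q\setminus\{0\}$, when fewer than a quarter of those values are wrong.*

## 3 Hitting Sets from Exact Learning Algorithms

The first step is the diagonalization of Klivans, Kothari and Oliveira.

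**Lemma 1.** ([5], restated) *Let $\Phi$ have $\nu$-bit examples. Suppose a learner learns every concept of $\Phi$ in time $T$ with at most $2^\nu$ queries. Given $\Phi$ and $T$, we can compute the table of a function $z:\{0,1\}^\nu\to\{0,1\}$ that is not a concept of $\Phi$, in time $(T+2^\nu)\,\mathsf{poly}(\nu,\log T)$.*

*Proof:* Run the learner for at most $T$ steps and $2^\nu$ queries, building $z$ along the way. Answer a membership query $x$ by $z(x)$, first setting this value to 0 if it is undefined. On an equivalence query $h$, take the first $x$ where $z$ is undefined, set $z(x)=1-h(x)$, and return $x$. Each query uses at most one new point, so such an $x$ exists. At the end set the remaining values to 0. All answers were correct for the target $z$, and none was "yes". Hence $z$ is not a concept of $\Phi$. $\square$

Next we construct the sampler. Let $\mathbb F=\mathbb F_q$ with $q$ a power of two, and identify $\mathbb F$ with $\{0,1\}^{\log q}$ as a vector space. For $u,p\in\mathbb F^m$ write
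$$[u,p]_i=(u_1,\dots,u_i,p_{i+1},\dots,p_m).$$

**Lemma 2.** *Fix an integer $G\ge1$. Let $\ell=m\log q$ and $0<\eta<1/2$. There is a polynomial-time map $V(r,y)\in\mathbb F^m$ with*
$$\ell\le|r|\le(1+3/G)\ell+3\log q+\log(4G/\eta),\qquad |y|=O_G(\log(\ell/\eta))$$
*and the following property. Let $p(r)\in\mathbb F^m$ be the first $\ell$ bits of $r$. For every function $g$ from strings $r$ to $\mathbb F^m$ and every $0\le i\le m$, the point $[V(r,y)+g(r),\,p(r)]_i$ is $\eta$-close to uniform when $r$ and $y$ are uniform and independent.*

*Proof:* Put $\beta=\lceil m/G\rceil\log q$, $\theta=\lceil\log(2G/\eta)\rceil$ and $|r|=\ell+3\beta+\theta$. Take $\mathrm{Ext}$ from Theorem 6 with output length $\beta$ and error $2^{-\theta}$. For $y=(y_1,\dots,y_G)$, let $V(r,y)$ be the first $\ell$ bits of $\mathrm{Ext}(r,y_1)\cdots\mathrm{Ext}(r,y_G)$.

Pad $g(r)$ with zeros and cut it into $\beta$-bit blocks $g_1(r),\dots,g_G(r)$. Let $Z_j=\mathrm{Ext}(r,y_j)+g_j(r)$. Let $W$ be the last $m-i$ coordinates of $p(r)$, which are uniform. Only the blocks $j\le G$ with $(j-1)\beta<i\log q$ contribute to our point. For such a $j$, the variable
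$$S=(W,Z_1,\dots,Z_{j-1},g_j(r))$$
has at most $\ell+\beta$ bits, and the pair $(r,S)$ is independent of $y_j$.

Except with probability $2^{-\theta}$, the value taken by $S$ has probability at least $2^{-\ell-\beta-\theta}$. Conditioned on such a value, $r$ has min-entropy at least $2\beta$ and $g_j(r)$ is constant, so $Z_j$ is $2^{-\theta}$-close to uniform. Thus replacing the last block of $(W,Z_1,\dots,Z_j)$ by an independent uniform block changes its distribution by at most $2^{1-\theta}\le\eta/G$. Replacing the contributing blocks from last to first proves the lemma. $\square$

We can now prove the main technical lemma. Its point is that the advice length $\kappa$ barely exceeds the length $b$ of one oracle query.

**Lemma 3.** *For every $\gamma>0$ there is an integer $A\ge1$ for which the following holds. Let $\nu,\sigma\ge1$ be integers and let $\lambda=\sigma+\lceil\log\nu\rceil+6$. There are*

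- *integers $b\le(1+\gamma)\nu+A\lambda$ and $\kappa\le b+\gamma\nu+A\lambda$;*
- *for each $z:\{0,1\}^\nu\to\{0,1\}$, a set $\Gamma(z)\subseteq\{0,1\}^b$ of size $2^{b-\sigma}$, which can be listed from $z$ in time $2^{b+A\lambda}$;*
- *a deterministic oracle algorithm $\mathrm{Dec}$, uniform in $\nu$ and $\sigma$, which runs in time $2^{A\lambda}$ and queries nonadaptively.*

*If $E:\{0,1\}^b\to\{0,1\}$ vanishes on $\Gamma(z)$ and $\mathrm{rej}(E)\le1/(128\nu)$, then some $\alpha\in\{0,1\}^\kappa$ satisfies $\mathrm{Dec}^E(x,\alpha)=z(x)$ for every $x\in\{0,1\}^\nu$.*

*Proof:* Set
$$G=\lceil6/\gamma\rceil,\quad \Lambda=2^\sigma,\quad d=2^{G\lambda},\quad q=2^{(G+1)\lambda},\quad m=\lceil\nu/(G\lambda)\rceil .$$
Then
$$m\le\nu,\qquad q\ge64\nu\Lambda d,\qquad \ell=m\log q\le(1+1/G)\nu+(G+1)\lambda. \tag{1}$$

**The set.** Fix $H\subseteq\mathbb F$ of size $d$ and identify $\{0,1\}^\nu$ with a subset of $H^m$. Let $f:\mathbb F^m\to\mathbb F$ be the polynomial of degree below $d$ in each variable that equals $z$ on this subset and 0 on the rest of $H^m$. Let $\pi:\mathbb F\to\{0,1\}^\sigma$ keep the first $\sigma$ bits. Define
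$$\Gamma(z)=\{(a,\,t,\,\pi(tf(a))):a\in\mathbb F^m,\ t\in\mathbb F\}.$$
So $b=\ell+\log q+\sigma$ and $|\Gamma(z)|=2^{b-\sigma}$. Interpolating one variable at a time lists the set in time $q^m\mathsf{poly}(q)$.

**Lists at points.** Let $E$ be as in the statement, and put
$$L(a)=\{v\in\mathbb F:\ E(a,t,\pi(tv))=0\text{ for all }t\in\mathbb F\}.$$
Then $f(a)\in L(a)$ for every $a$. Call $a$ *crowded* if $|L(a)|\ge\Lambda$. The graphs $\{(t,\pi(tv)):t\in\mathbb F\}$ have $q$ elements each, and the graphs of two different values $v$ share $q/\Lambda$ elements. So $\Lambda$ of them cover at least $\Lambda q-\binom\Lambda2q/\Lambda>\Lambda q/2$ pairs. At a crowded point, $E(a,\cdot,\cdot)$ therefore vanishes on more than half of its inputs. It follows that at most a $1/(64\nu)$ fraction of points are crowded.

**Candidates on lines.** Consider a line parallel to the $i$th axis, parametrized by the $i$th coordinate. Call it *usable* if at most half of its points are crowded. In each direction, at most a $1/(32\nu)$ fraction of lines are unusable. A *candidate* on a usable line is a univariate polynomial $\varphi$ of degree below $d$ with $\varphi(a_i)\in L(a)$ at every point $a$ of the line. The restriction of $f$ is a candidate.

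To find all candidates, choose $q/2$ uncrowded points $a$ on the line. They give fewer than $q\Lambda/2$ pairs $(a_i,v)$ with $v\in L(a)$. Since $(q/4)(2\Lambda+1)>q\Lambda/2$, linear algebra finds a nonzero $Q(X,Y)$ vanishing on these pairs, with $X$-degree below $q/4$ and $Y$-degree at most $2\Lambda$. For a candidate $\varphi$, the polynomial $Q(X,\varphi(X))$ has $q/2$ roots and degree below $q/4+2\Lambda d\le q/2$, so it is zero. Thus there are at most $2\Lambda$ candidates, and Fact 2 finds them in time $\mathsf{poly}(q)$.

Let $B_i$ consist of the points $a$ such that the line through $a$ in direction $i$ is unusable, or some candidate on it other than the restriction of $f$ takes the value $f(a)$ at $a$. Distinct candidates agree at fewer than $d$ points. By (1), the density of $B_i$ is at most
$$\frac1{32\nu}+\frac{2\Lambda d}{q}\le\frac1{16\nu}. \tag{2}$$

**Walking between points.** Given $p$ and $f(p)$, we estimate $f(u)$ by walking through $[u,p]_0=p,\ [u,p]_1,\dots,[u,p]_m=u$. Step $i$ moves along a line in direction $i$. If the line is usable and exactly one candidate takes the current estimate at the current point, we evaluate that candidate at the next point. Otherwise we use 0. The final estimate equals $f(u)$ provided that $[u,p]_{i-1}\notin B_i$ for every $i$.

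**The decoder.** Take $V$ from Lemma 2 with $\eta=1/(32\nu)$. The advice is a pair $\alpha=(r,v)$ with $v\in\mathbb F$.

*Algorithm $\mathrm{Dec}^E(x,(r,v))$:*

1. For each $y$ and each $t\in\mathbb F\setminus\{0\}$, estimate $f(x+tV(r,y))$ by walking from $p(r)$ with initial value $v$.
2. For each $y$, apply Berlekamp–Welch decoding to these $q-1$ estimates and evaluate the resulting polynomial at $t=0$. Use 0 if decoding fails.
3. Output 1 if more than half of the values $y$ give 1, and output 0 otherwise.

The lines visited depend only on $x$ and $r$. So the decoder can nonadaptively read all of $E(a,\cdot,\cdot)$ for each $a$ on those lines. There are $2^{O_G(\lambda)}$ values of $y$, and the total time is $2^{O_G(\lambda)}$. By (1),
$$\kappa=|r|+\log q\le\ell+3\ell/G+O_G(\lambda)\le b+\gamma\nu+O_G(\lambda).$$
A large enough $A$ gives all the stated bounds.

**Correctness.** Suppose that for every $r$ there is an example $x(r)$ on which the advice $(r,f(p(r)))$ gives the wrong answer. The polynomial $t\mapsto f(x+tV(r,y))$ has degree below $md<(q-1)/2$, and its value at 0 is $z(x)$. So for each $r$, at least half of the values $y$ have wrong estimates at a quarter or more of the values $t$. Put $u=x(r)+tV(r,y)$. For uniform $r$, $y$ and $t\ne0$, the estimate of $f(u)$ is then wrong with probability at least $1/8$.

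On the other hand, fix $t\neq0$ and apply Lemma 2 with $g(r)=x(r)/t$. Multiplying some coordinates by $t$ is a bijection of $\mathbb F^m$, so each point $[u,p(r)]_{i-1}$ is $1/(32\nu)$-close to uniform. By (2), the estimate is wrong with probability at most
$$m\Big(\frac1{16\nu}+\frac1{32\nu}\Big)\le\frac3{32}<\frac18 .$$
This contradiction shows that some $r$ works for all $x$. $\square$

We now turn the decoder into a concept class. Let $D(u,w)$ be a circuit with $n\ge b$ inputs, where $|u|=b$. Define
$$\Phi_D(x;\,w,\alpha)=\mathrm{Dec}^{D(\cdot,w)}(x,\alpha),\qquad D_z(w)=\bigvee_{u\in\Gamma(z)}D(u,w).$$

**Lemma 4.** *The presentation $\Phi_D$ has $\nu$-bit examples and keys of length at most $n+\gamma\nu+A\lambda$. If $z$ is not one of its concepts, then $\mathrm{rej}(D_z)\le128\nu\cdot\mathrm{rej}(D)$.*

*Proof:* The key length is $n-b+\kappa$. If $D_z(w)=0$, then $D(\cdot,w)$ vanishes on $\Gamma(z)$. As $z$ is not a concept, Lemma 3 forces $\mathrm{rej}(D(\cdot,w))>1/(128\nu)$. Markov's inequality bounds the fraction of such $w$. $\square$

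## 4 Lower Bounds from Learners with Few Queries

We begin with Theorem 2. The decoder need not be a $C$-circuit. We therefore make it so small that equivalent $C$-circuits can be guessed and checked exhaustively. One use of such a decoder saves only a small power of $n$, so we use it repeatedly.

*Proof of Theorem 2:* We may assume $\mathsf P\subseteq C$, since otherwise the conclusion already holds. Fix $c$ and $j$. By Theorem 4 it suffices to solve GapUNSAT for a $C$-circuit $D$ of level $c$ in nondeterministic time $O(2^n/n^j)$.

Take $A$ from Lemma 3 with $\gamma=1$. Put $\sigma=\lfloor(\log n)/(4A)\rfloor$ and $\tau=5A(c+j+1)$. Starting with $D_0=D$, we construct circuits $D_1,\dots,D_\tau$ with three properties:

- $D_i$ has $n_i=n-O(\log n)$ inputs;
- $D_i$ is an OR of $2^{n-n_i-i\sigma}$ restrictions of $D$, and hence a $C$-circuit of constant level;
- $\mathrm{rej}(D_i)\le O(\log n)^i\cdot\mathrm{rej}(D)$.

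In round $i$, let $\nu=\lceil e\log(2n)\rceil$ for a constant $e$, depending on $i$, that we choose below.

**Writing the presentation in $C$.** For any fixed $e$ and large $n$, we have $2^{A\lambda}\le n^{1/3}$ and $b,\kappa=O(\log n)$. Each bit of each query of $\mathrm{Dec}$ is a function of $(x,\alpha)$. The output is a function of $(x,\alpha)$ and the oracle's answers. There are at most $n$ of these functions, each has at most $\sqrt n$ inputs, and each is computable in time $O(n)$.

By Fact 1 they have $C$-circuits of size $n^{c_1}$, with depth and moduli at most $c_1$ where relevant. Here $c_1$ does not depend on $e$. Guess these circuits and check them on all inputs, rejecting if a check fails. This takes time $2^{\sqrt n}\mathsf{poly}(n)$.

Composing them with copies of $D_{i-1}$ gives a $C$-circuit for $\Phi_{D_{i-1}}$. Pad its key with unused bits to length $k=n+\nu+A\lambda\le2n$. The presentation has some constant level $c'$ that depends on the earlier rounds but not on $e$.

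**Running the learner.** Now choose $e$ so that the learner for level $c'$ makes at most $k^e\le2^\nu$ queries. Since $2^k\le2^nn^{O(1)}$, its running time is at most $2^n/n^{j'}$ for any constant $j'$ we like. Lemma 1 therefore finds a function $z$ outside the class in time $O(2^n/n^j)$. List $\Gamma(z)$ in polynomial time and set $D_i=(D_{i-1})_z$. Lemmas 3 and 4 give the three properties.

**The final search.** Evaluate $D_\tau$ on all its inputs, and accept if every value is 0. This requires $2^{n-\tau\sigma}\le2^n/n^{c+j+1}$ evaluations of $D$, which take time $O(2^n/n^j)$.

If $D$ is unsatisfiable, the path with correct guesses accepts. If $\mathrm{rej}(D)\le1/n^2$, then every path that passes the checks has $\mathrm{rej}(D_\tau)\le O(\log n)^\tau/n^2<1$, and so rejects. $\square$

*Proof of Corollary 1:* Use the same argument for general circuits, with the given $e$ in every round. In place of Lemma 1, apply the avoidance algorithm to the polynomial-size circuit that maps a key to the first $k^e$ entries of its concept's truth table. Pad the answer with zeros to obtain $z$. $\square$

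To get Theorem 1 we put the presentation inside the example. Membership queries could then use other presentations to read off the key. We prevent this by adding a short fingerprint to the key, an information-theoretic version of the use of signatures by Angluin and Kharitonov [27].

**Lemma 5.** *The hypothesis of Theorem 1 implies that of Theorem 2 for general circuits.*

*Proof:* Fix $c$. We define an explicit class with keys of length $K$. An example is a canonical encoding, padded to a fixed polynomial length, of a pair $(\Phi,x)$ with $\Phi$ of size at most $K^c$. Let $\#\Phi$ be the integer encoding $\Phi$. A key is parsed as $1^\mu0\,p\,v\,w$, where $p$ and $v$ are $\mu$-bit integers. The label is $\Phi(x,w)$ if $\Phi$ has key length $|w|$, $p\ge2$, and $\#\Phi\equiv v\pmod p$. In all other cases, including malformed examples and keys, the label is 0. Let $M$ be the assumed learner for this class, making at most $K^e$ queries.

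Given $\Phi$ of key length $k$ and size at most $k^c$, put $\mu=\lceil e'\log k\rceil$ for a large constant $e'$. Run $M$ with $K=k+3\mu+1$. Forward membership queries of the form $(\Phi,x)$ to our own teacher, and answer all other membership queries by 0. On an equivalence query $h$, submit $h(\Phi,\cdot)$. Stop if the answer is "yes". Otherwise pass the counterexample $x$ to $M$ as $(\Phi,x)$.

Suppose $M$ halts or exceeds its time or query bound before we stop. Up to that point we have answered at most $K^e$ queries about presentations $\Phi'\ne\Phi$. Each difference $\#\Phi'-\#\Phi$ has polynomially many prime factors. So, for large enough $e'$, some prime $p<2^\mu$ divides none of these differences. Let $v=\#\Phi\bmod p$ and let $w$ be the key of our target. Every answer given to $M$ was correct for the key $1^\mu0\,p\,v\,w$, which contradicts the guarantee of $M$.

The simulation costs a polynomial factor in time. As $K=k+O(\log k)$, our learner makes $k^{O(1)}$ queries and runs in time $2^k/k^{\omega(1)}$. $\square$

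Theorem 1 follows from Lemma 5 and Theorem 2.

## 5 Lower Bounds from Learners with Exponentially Many Queries

When the learner may spend all of its time asking queries, $\nu$ must be close to $n$. Here we use the freedom to take $\gamma$ arbitrarily small in Lemma 3.

*Proof of Theorem 3:* We may take $\epsilon$ rational and at most $1/2$. Let $D$ be an instance of GapUNSAT with $n$ inputs and size $|D|$. Set
$$\gamma=\epsilon/8,\qquad k=\lfloor(1+\epsilon/4)n\rfloor,\qquad \nu=\lceil(1-\epsilon/4)n\rceil,$$
and take $A$ from Lemma 3. In both parts we will choose $\sigma$ so that
$$A\lambda\le\epsilon n/32. \tag{3}$$
The keys of $\Phi_D$ then have length at most $n+\epsilon n/8+\epsilon n/32\le k$, and we pad them to length $k$. Also
$$b+A\lambda\le(1+\epsilon/8)\nu+\epsilon n/16\le(1-\epsilon/16)n .$$
For a constant $A'$ depending only on $\epsilon$, we can construct a circuit for $\Phi_D$ with size and construction time at most $s=(2^\lambda|D|)^{A'}$. We will also ensure that
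$$\text{the learner's running time on }\Phi_D\text{ is at most }2^{(1-\epsilon/2)k}. \tag{4}$$
Since $(1-\epsilon/2)k\le\nu$, the learner then makes at most $2^\nu$ queries.

Obtain $z$ from Lemma 1, list $\Gamma(z)$, and accept if $D(u,w)=0$ for all $u\in\Gamma(z)$ and all $w$. Unsatisfiable circuits are accepted. If $\mathrm{rej}(D)\le1/n^2$, then Lemma 4 gives $\mathrm{rej}(D_z)\le128/n<1$, and we reject. The algorithm is deterministic and takes time
$$\big(s+2^{(1-\epsilon/16)n}+2^{n-\sigma}|D|\big)\,n^{O(1)}, \tag{5}$$
where the exponent of $n$ is an absolute constant.

For part 1, let $|D|\le n^c$ and let $\sigma$ be a large constant multiple of $\lceil\log n\rceil$. Then (3) holds. The size $s$ is polynomial in $k$, so the learner for that size satisfies (4). For any $j$, a large enough multiple makes (5) at most $2^n/n^j$. Apply Theorem 4.

For part 2, let $|D|\le2^{\delta n}$ and $\sigma=\lceil3\delta n\rceil$. Then $\lambda\le4\delta n$ and $s\le2^{5A'\delta n}$. For a small enough rational $\delta>0$, conditions (3) and (4) hold and (5) is at most $2^{(1-2\delta)n}n^{O(1)}$.

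It remains to handle the promise of Theorem 5. Given a circuit with $n_0$ inputs and size $2^{\delta n_0/2}$, take its OR along a walk of length $O(\log n_0)$ on an explicit constant-degree expander. This standard amplification gives a GapUNSAT instance with $n=n_0+O(\log n_0)$ inputs and size at most $2^{\delta n}$. We solve it in time $O(2^{(1-\delta/2)n_0})$, so Theorem 5 applies with $\delta/2$. $\square$

For learners without membership queries, the simulation in Lemma 5 works with $\mu=2$ and any number of queries. Hence $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ also follows if, for one fixed $\epsilon>0$, every explicit class is learnable from equivalence queries alone in time $2^{(1-\epsilon)k}$.

## 6 Learning versus Counting and Satisfiability

Fast counting gives learners of the kind we assume.

**Theorem 7.** *For every $c$ there is a $\delta>0$ such that $\mathsf{ACC}^0$ presentations of level $c$ can be learned with $k+1$ equivalence queries in time $2^{k-k^\delta}$.*

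*Proof:* Run the halving algorithm. Each counterexample eliminates at least half of the consistent keys, so there are at most $k$ counterexamples. To evaluate the hypothesis at $x$, count the consistent keys that give $x$ each label. These are the satisfying assignments of two $\mathsf{ACC}^0$ circuits of constant level on $k$ inputs. Williams [28, Theorem 1.2] counts the satisfying assignments of such circuits deterministically in time $2^{k-k^{\delta'}}$, where $\delta'>0$ depends on the depth and modulus. Any positive $\delta<\delta'$ works. $\square$

In the other direction, our theorems cannot be proved by a relativizing reduction from satisfiability to learning.

**Theorem 8.** *Relative to some oracle, all presentations are learnable in polynomial time, while no deterministic algorithm decides satisfiability of linear-size $n$-input circuits in fewer than $2^n$ steps for all large $n$.*

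*Proof:* The oracle joins a $\mathsf{PSPACE}$-complete set with a set $S$ containing at most one string of each length. A concept of a size-$s$ presentation with oracle gates is determined by its key and the strings of $S$ of length at most $s$. This description has $O(s^2)$ bits, and labels can be computed from it in polynomial space. Halving over all such descriptions makes $O(s^2)$ queries. Its hypotheses are computable in polynomial space, and thus in polynomial time with the oracle.

This holds for every such $S$, so we may choose $S$ by the usual diagonalization [29]. List the algorithms so that each occurs infinitely often. For the next one, take $n$ beyond all lengths considered so far. Run it for $2^n-1$ steps on the circuit that tests membership of its $n$-bit input in $S$. If it reports that the circuit is unsatisfiable, add to $S$ an unqueried string of length $n$. $\square$

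**Conclusions and Open Problems.** In deterministic exact learning, as in satisfiability, a small general improvement over exhaustive search would prove new circuit lower bounds. Three questions remain.

First, does time $2^k/k^{\omega(1)}$ suffice with no bound on the queries? Our argument loses a small power of the number of queries.

Second, does Theorem 2 hold for depth-two threshold circuits, the main example of [3]? Our presentations are a constant number of layers deeper than the circuits in the lower bound.

Third, what follows from a randomized learner that barely beats halving? Theorem 1 for bounded-error learners would prove $\mathsf{NEXP}\ne\mathsf{BPP}$. Indeed, if the two classes were equal, then halving would run in randomized polynomial time and $\mathsf{NEXP}$ would have polynomial-size circuits. A lower bound for $\mathsf{BPEXP}$ may be a more accessible target.
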